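\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\Ev}{\mathbb{E}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\set}{\mathcal{S}}
\newcommand{\setc}{\mathcal{C}}

\title{Validating exchangeable majority vote via two minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $K$ exchangeable uncertainty sets with coverage $1-\alpha$, one can merge them by keeping the points that hold a strict majority at every stage of the count. Gasparin and Ramdas showed that the merged set has coverage at least $1-2\alpha$, using a maximal inequality for reverse martingales. We give a self-contained proof made of one pointwise inequality and linearity of expectation. The coverage indicator is at least the difference of two minima, and this difference has the same mean as a single vote. The argument adapts a classical shift of indices from ergodic theory, and it uses no conditioning, random times or counting. It needs only stationarity, and it also gives the coverage guarantees for the ordinary, permuted, sequential, weighted and randomized votes.
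\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

A statistician often has several confidence or prediction sets for one target and must report only one. This happens, for example, whenever a method based on sample splitting is run more than once. The sets then share data, and little is known about their joint distribution beyond its symmetry.

To fix notation, let $c$ be a fixed or random target in a space $\set$. Let $\setc_1,\dots,\setc_K$ be random subsets of $\set$ such that, for some $\alpha\in(0,1)$,
\begin{equation}
\label{eq:coverage}
\pr(c\in\setc_k)\ge 1-\alpha,\quad k=1,\dots,K.
\end{equation}
The majority vote of the first $k$ sets is
\[
\setc^M(1:k):=\bigg\{s\in\set:\frac1k\sum_{j=1}^k\ind\{s\in\setc_j\}>\frac12\bigg\},
\]
and we abbreviate $\setc^M:=\setc^M(1:K)$. \citet[Theorem 2.10]{gasparin2024} proved that if the sets are exchangeable, then the \emph{running majority vote}
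\[
\setc^E:=\bigcap_{k=1}^K\setc^M(1:k)
\]
has coverage at least $1-2\alpha$. The purpose of this paper is to prove that theorem more simply.

We regard it as their main theorem for two reasons. First, it underlies their results on random orderings, sequential merging and derandomization with optional stopping. Second, it implies their opening result (their Theorem 2.1, which they credit to earlier work) that $\setc^M$ has coverage $1-2\alpha$ under arbitrary dependence. That opening result already has a one-line proof by Markov's inequality. We recover it, but do not claim to shorten that line.

Section~\ref{sec:main} contains the whole proof and compares it with the alternatives. In Section~\ref{sec:other}, we apply the same argument to the other voting rules.

\section{Running majority vote: proof, comparison and tightness}
\label{sec:main}

The idea is to follow the lead of the target as the votes are counted, and to compare its lowest value over two windows of equal length that are one step apart.

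The guarantee for $\setc^M$ goes back to \citet{kuncheva2003} and \citet{cherubin2019}; see also \citet{solari2022}. For $\setc^E$, \citet{gasparin2024} invoke the exchangeable Markov inequality \citep[Theorem 1.1]{ramdas2023}, which carries all the difficulty. The event $c\in\setc^E$ is also the event in the ballot problem of \citet{bertrand1887}, whose extensions to cyclically invariant and stationary sequences are treated by \citet{takacs1967} and \citet{kallenberg1999}.

The device that we borrow is to remove the first summand from an extremum of partial sums and then shift the indices. It appears in the queueing recursion of \citet{lindley1952}, whose expectation gives the mean idle time of a server, and in the proof of the maximal ergodic theorem by \citet{garsia1965}. The closest argument that we know is that of \citet{fitzsimmons2021}, who applies it to the minimum of partial sums to prove the strong law of large numbers, and who mentions a similar argument by Delyon. Our contribution is to turn this device into a direct lower bound on the coverage indicator, so that no maximal inequality or ballot theorem has to be proved first.

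\subsection{The coverage guarantee}

Record the vote of the $k$-th set on the target, and the lead after $k$ votes, as
\[
X_k:=\begin{cases}+1,& c\in\setc_k,\\ -1,& c\notin\setc_k,\end{cases}
\qquad S_k:=X_1+\dots+X_k,\qquad S_0:=0.
\]
Thus $\Ev[X_1]\ge1-2\alpha$, and $c\in\setc^E$ if and only if $S_1,\dots,S_K$ are all positive. The sets are \emph{exchangeable} if permuting them leaves the distribution of $(c,\setc_1,\dots,\setc_K)$ unchanged. We use only the following consequence, which says that the votes are stationary:
\begin{equation}
\label{eq:shift}
(X_1,\dots,X_{K-1})\stackrel{d}{=}(X_2,\dots,X_K).
\end{equation}

\begin{theorem}
\label{thm:main}
Suppose that $K\ge2$ sets satisfy \eqref{eq:coverage} and are exchangeable, or more generally that they satisfy \eqref{eq:coverage} and \eqref{eq:shift}. Then $\setc^E\subseteq\setc^M$ and
\[
\pr(c\in\setc^E)\ge1-2\alpha.
\]
\end{theorem}

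\begin{proof}
The inclusion holds by definition. Let $A:=\min(S_1,\dots,S_K)$ and $B:=\min(S_0,\dots,S_{K-1})$. If $c\in\setc^E$, then $A=1$ and $B=0$. Otherwise $A\le0=S_0$, so $A\le B$. In both cases,
\begin{equation}
\label{eq:key}
\ind\{c\in\setc^E\}\ge A-B.
\end{equation}
By \eqref{eq:shift}, the two variables
\begin{align*}
B&=\min(0,\;X_1,\;\dots,\;X_1+\dots+X_{K-1}),\\
A-X_1&=\min(0,\;X_2,\;\dots,\;X_2+\dots+X_K)
\end{align*}
have the same mean. Hence $\pr(c\in\setc^E)\ge\Ev[A-B]=\Ev[X_1]\ge1-2\alpha$.
\end{proof}

This is the complete proof; it relies on nothing in the rest of the paper.

\begin{remark}[What if the target is random?]
\label{rem:random}
For fixed $c$, our definition is ordinary exchangeability of the sets. For random $c$, the symmetry must hold jointly with the target. This is also how \citet{gasparin2024} use the hypothesis, since their proof starts from exchangeability of the miscoverage indicators. Appendix~\ref{sec:proofs} shows by example that the theorem would otherwise be false.
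\end{remark}

\subsection{In what sense is the proof simpler?}

We compare complete arguments, counting the proofs of the results that they cite. The first route below is the only proof of the theorem that we have seen in print. The other two can be assembled from the literature.

\paragraph{Reverse martingales.} To prove the exchangeable Markov inequality, \citet[Sections 1.1 and 5]{ramdas2023} identify the running averages as conditional expectations with respect to the exchangeable filtration. They then introduce the last crossing time, reverse time, and apply optional stopping and Markov's inequality. The martingale language can be removed, but one must still partition the sample space by the last crossing time, check the permutation invariance of each piece, and symmetrize on it.

\paragraph{The ballot theorem.} One can condition on the number of sets that cover, observe that all arrangements of the votes are then equally likely, apply Bertrand's formula, and average. The work lies in the formula, whose standard proofs use a bijection built at the first tie, an induction, or the cycle lemma; see \citet{renault2007}. Applying the bijection directly to the exchangeable votes saves the conditioning, but still needs the random time and the rearrangement of paths.

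\paragraph{The maximal ergodic theorem.} Exchangeable votes, repeated periodically, form an infinite stationary sequence. One can then establish the maximal inequality $\Ev[X_1\ind\{A\le0\}]\le0$ by Garsia's method and deduce coverage from it. Alternatively, one can use the bound $\Ev[\max(A,0)]\ge\Ev[X_1]$, which \citet{fitzsimmons2021} obtains by telescoping a recursion over all horizons and taking a Ces\`aro limit. These are the nearest relatives of our proof, and here the saving is smallest. Comparing two windows of equal length removes the intermediate maximal inequality from the first argument, and the telescoping and the limit from the second.

\medskip

The proof of Theorem~\ref{thm:main} has the same form as the proof of Markov's inequality itself: it bounds an indicator by a variable whose mean is known. Symmetry enters once, through a single deterministic shift.

\subsection{How tight is the bound?}

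The gap in \eqref{eq:key} is itself an indicator, so the proof also gives the exact coverage.

\begin{proposition}
\label{prop:exact}
If the sets are exchangeable and $\pr(c\in\setc_1)=1-\alpha$, then
\[
\pr(c\in\setc^E)=1-2\alpha+\pr(S_1<0,\dots,S_K<0).
\]
\end{proposition}

The last term is at most $\pr(c\notin\setc^M)$. Thus, for inputs with exact coverage, $\setc^E$ has coverage close to $1-2\alpha$ whenever $\setc^M$ has coverage close to one. The identity is a form of the classical ballot theorem: for $p$ positive and $q<p$ negative votes in uniformly random order, the last term vanishes and we obtain Bertrand's value $(p-q)/(p+q)$.

\section{Recovering the other voting rules}
\label{sec:other}

We now derive the related coverage guarantees of \citet{gasparin2024}. The proofs are in Appendix~\ref{sec:proofs}.

\subsection{Combining arbitrarily dependent sets}

For a permutation $\pi$ of $\{1,\dots,K\}$, let $\setc^\pi$ be the running majority vote of $\setc_{\pi(1)},\dots,\setc_{\pi(K)}$. Since only \eqref{eq:shift} is needed, a full shuffle can be replaced by a cyclic order with a random starting point.

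\begin{corollary}
\label{cor:perm}
Suppose that $K\ge2$ arbitrarily dependent sets satisfy \eqref{eq:coverage}. Let $\pi$ be independent of $(c,\setc_1,\dots,\setc_K)$ and uniform either on all permutations or on the $K$ cyclic shifts. Then $\setc^\pi\subseteq\setc^M$, and
\[
\pr(c\in\setc^M)\ge\pr(c\in\setc^\pi)\ge1-2\alpha.
\]
\end{corollary}

This contains their Theorem 2.1 and Corollary 2.11.

\subsection{Combining sets as they arrive}

The number of sets need not be fixed in advance.

\begin{corollary}
\label{cor:seq}
Suppose that $\setc_1,\setc_2,\dots$ satisfy \eqref{eq:coverage} and \eqref{eq:shift} for every $K$. Then
\[
\pr\big(c\in\setc^M(1:k)\text{ for all }k\ge1\big)\ge1-2\alpha.
\]
\end{corollary}

This gives their Theorem 2.16 for exchangeable sequences. Its other case, a finite collection arriving in uniformly random order, is covered by Corollary~\ref{cor:perm}.

\subsection{Adding thresholds, weights and randomization}

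The argument extends from votes equal to $\pm1$ to any votes that are at most one. In this subsection, $U$ is uniform on $[0,1]$ and independent of everything else.

\begin{theorem}
\label{thm:general}
Let $X_1,\dots,X_n\le1$ be integrable random variables. If $n\ge2$, assume that $(X_1,\dots,X_{n-1})$ and $(X_2,\dots,X_n)$ have the same distribution. Then
\[
\pr(X_1+\dots+X_k>U\text{ for all }k=1,\dots,n)\ge\Ev[X_1].
\]
\end{theorem}

\paragraph{Weighted votes.} Fix $\tau\in[0,1)$ and nonnegative weights $w_1,\dots,w_K$ that sum to one. Take $n=1$ and $X_1=(\sum_kw_k\ind\{c\in\setc_k\}-\tau)/(1-\tau)$. Under \eqref{eq:coverage} alone, the set
\[
\bigg\{s\in\set:\sum_{k=1}^Kw_k\ind\{s\in\setc_k\}>\tau+(1-\tau)U\bigg\}
\]
therefore has coverage at least $1-\alpha/(1-\tau)$. The choices $\tau=1/2$ and $\tau=0$ give the coverage claims in Theorems 2.12 and 2.13 of \citet{gasparin2024}. Replacing $U$ by $0$ can only enlarge the set, which gives their Theorem 2.4.

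\paragraph{Running votes with any threshold.} Take $n=K$ and $X_k=(\ind\{c\in\setc_k\}-\tau)/(1-\tau)$. Under the assumptions of Theorem~\ref{thm:main}, the set
\[
\bigg\{s\in\set:\frac1k\sum_{j=1}^k\ind\{s\in\setc_j\}>\tau+\frac{(1-\tau)U}{k}\text{ for all }k=1,\dots,K\bigg\}
\]
has coverage at least $1-\alpha/(1-\tau)$. With $U$ replaced by $0$, this is the rule that they use for multi-split conformal prediction.

\paragraph{The exchangeable Markov inequality.} Let $Y_1,\dots,Y_n$ be nonnegative, integrable and exchangeable, and let $a>0$. Taking $X_k=1-aY_k$ and passing to complements gives
\[
\pr\big(\exists k\le n: a(Y_1+\dots+Y_k)\ge k-U\big)\le a\,\Ev[Y_1].
\]
Since $k-U\le k$ and $1-U$ is uniform, this implies the exchangeable Markov inequality (let $n\to\infty$ for an infinite sequence) and its randomized version \citep[Theorems 1.1 and 5.3]{ramdas2023}. So the two minima also prove the result on which the original proof rests. Bounds of this type belong to the theory of \citet{takacs1967} and \citet{kallenberg1999}, and we claim no priority for the inequality itself.

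\section{Summary}

The $1-2\alpha$ guarantee for the running majority vote follows by taking expectations in the pointwise inequality \eqref{eq:key}. The proof uses no auxiliary theorem, and it weakens exchangeability to invariance under one shift. The same comparison of two minima gives the exact coverage and accommodates other thresholds, weights and randomization.

\appendix
\section{Proofs of the remaining results}
\label{sec:proofs}

\begin{proof}[Example for Remark~\ref{rem:random}]
Let $K=4$, $\set=\{0,1\}^4$ and $\alpha\le1/3$. For a uniformly random permutation $\sigma$, the sets $\setc_k:=\{s:s_{\sigma(k)}=1\}$ are exchangeable when the target is ignored. Independently, let $b$ equal each of $0111$, $1011$ and $1100$ with probability $\alpha$, and $1111$ otherwise. Define the target by $c_{\sigma(k)}:=b_k$. Then $c\in\setc_k$ exactly when $b_k=1$, so each set has coverage $1-\alpha$. However, the three exceptional strings lack a strict majority at $k=1$, $2$ and $4$, respectively. Hence $\pr(c\in\setc^E)=1-3\alpha$.
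\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
With $A$ and $B$ as in the proof of Theorem~\ref{thm:main}, we claim that
\[
\ind\{c\in\setc^E\}=A-B+\ind\{S_K<B\}.
\]
If $c\in\setc^E$, then $A=1$, $B=0$ and $S_K>0$, so both sides equal one. Otherwise $A=\min(B,S_K)$. Since $S_K$ and $B$ are integers with $S_K\ge S_{K-1}-1\ge B-1$, we get $B-A=\ind\{S_K<B\}$, so both sides vanish.

As before, $\Ev[A-B]=\Ev[X_1]$, which now equals $1-2\alpha$. The event $S_K<B$ says that $X_j+\dots+X_K<0$ for every $j=1,\dots,K$. Reversing the order of the votes preserves their distribution, so this event has probability $\pr(S_1<0,\dots,S_K<0)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:perm}]
Each $\pi(k)$ is uniform on $\{1,\dots,K\}$ and independent of the target and the sets, so the reordered sets satisfy \eqref{eq:coverage}. Let $\rho$ be the cyclic shift with $\rho(k)=k+1$ for $k<K$ and $\rho(K)=1$. In both cases $\pi\circ\rho$ has the same distribution as $\pi$, so the reordered votes satisfy \eqref{eq:shift}. Reordering does not change $\setc^M$, and Theorem~\ref{thm:main} gives both claims.
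\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:seq}]
The events $\{c\in\bigcap_{k\le K}\setc^M(1:k)\}$ decrease in $K$, and each has probability at least $1-2\alpha$ by Theorem~\ref{thm:main}. So does their intersection.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Define $S_k$, $A$ and $B$ from $X_1,\dots,X_n$ as in Section~\ref{sec:main}, with $n$ in place of $K$. They are integrable. Again $A-X_1$ and $B$ have the same distribution, both being zero if $n=1$. Each of $S_0,\dots,S_{n-1}$ is at least $\min(A,0)$, so
\[
\max(A,0)=A-\min(A,0)\ge A-B.
\]
Since $A\le X_1\le1$ and $U$ is an independent uniform variable,
\[
\pr(A>U)=\Ev[\max(A,0)]\ge\Ev[A-B]=\Ev[X_1].\qedhere
\]
\end{proof}

\end{document}
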